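# Joint Source-Channel Coding When the Interference Is the Previous Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sending successive blocks of a Gauss–Markov source with correlation $0<\rho<1$ over a Gaussian channel that retains a fraction $0<a\le1$ of its previous output. The retained output is interference, known at the transmitter and correlated with the source. The receiver sees only the current block. We ask when it can match a genie-aided receiver that knows all the interference so far. With matched bandwidth and $a\le\rho$, we find the minimum distortion in closed form and show that a linear scheme attains it. With matched bandwidth, $a<1$ and no feedback inside a block, the genie-aided bound is met if and only if $\rho=a$. With unlimited bandwidth and feedback inside each block, it is met if and only if $a=1$ or $\rho$ is a positive integer power of $a$. The converses cover nonlinear, time-varying codes of any block length.

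## I. Introduction and Problem Statement

Huang and Narayanan [1] studied the transmission of a Gaussian source in the presence of correlated interference known at the transmitter. There the correlation is given in advance. In this paper it arises because the channel still holds an earlier version of the source, as in an analog memory that is updated in place. Each transmission then serves the present receiver and also becomes the interference for the next one.

The source blocks $V_t\in\mathbb R^n$ satisfy
$$V_t=\rho V_{t-1}+\sqrt{1-\rho^2}\,W_t,\qquad 0<\rho<1,$$
where $V_0,W_1,W_2,\dots$ are independent $\mathcal N(0,I_n)$ vectors. In round $t\ge1$ the channel is used $m$ times:
$$Y_t=X_t+S_t+Z_t,\qquad S_t=aY_{t-1},\qquad 0<a\le1. \tag{1}$$
Here $Y_0=0$, and the $Z_t\sim\mathcal N(0,NI_m)$ are independent of each other and of the source.

The encoder forms $X_t$ from $V_0,\dots,V_t$, the past outputs $Y^{t-1}$, and private randomness. We say that it has *read-back* if $X_t(i)$ may also depend on $Y_t(1),\dots,Y_t(i-1)$. The decoder outputs $g_t(Y_t)$. Let
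$$P_t=\tfrac1n\mathbb E|X_t|^2,\qquad D_t=\tfrac1n\mathbb E|V_t-g_t(Y_t)|^2 .$$
Fix $P,N>0$. A distortion $D$ is achievable if for every $\varepsilon>0$ some code, with $n$ and $m$ constant in $t$, satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TP_t\le P+\varepsilon,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^TD_t\le D+\varepsilon. \tag{2}$$
Let $D^*$ be the least achievable distortion. We treat two cases.

- In the *matched case*, $m=n$ as in [1]. We put $\theta=N/(P+N)$.
- In the *wideband case*, $m$ is unrestricted and read-back is allowed. We put $\theta=e^{-P/N}$.

In both cases $\theta$ is the Shannon limit on the distortion of an isolated block without interference. For $0<\mu\le1$, define $\mathcal D(\mu)$ by
$$\frac1{\mathcal D(\mu)}=1+\frac{1/\theta-1}{1-\rho^2+\dfrac{(\rho-\mu)^2}{1-\theta\mu^2}}. \tag{3}$$
Revealing $S_1,\dots,S_t$ to the decoder gives the classical outer bound
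$$D^*\ge D_{ob}:=\mathcal D(\rho)=\frac{\theta(1-\rho^2)}{1-\theta\rho^2}. \tag{4}$$
When the interference is independent of the source, dirty paper coding makes such a genie unnecessary [2], [3]. We ask when the same is true for (1).

**Theorem 1.** *In the matched case, $D^*\le\mathcal D(a)$. Moreover:*

*(i) If $a\le\rho$, then $D^*=\mathcal D(a)$, with or without read-back.*

*(ii) If $a<1$ and there is no read-back, then $D^*=D_{ob}$ if and only if $\rho=a$.*

**Theorem 2.** *In the wideband case, $D^*=D_{ob}$ if and only if $a=1$ or $\rho=a^k$ for some integer $k\ge1$. For $a<1$, we also have $D^*\le\inf_{k\ge1}\mathcal D(a^k)$.*

The integers can be explained informally. For $a<1$, a code that meets (4) makes the output resemble a Gauss–Markov process with coefficient $a$, while its estimate must evolve with coefficient $\rho$. The decoder should therefore be an eigenfunction of the Gaussian transition operator, whose eigenvalues are the powers $a^k$. However, the resemblance holds only up to relative entropy $o(n)$, so the output may live on a set of vanishing Gaussian measure. The main work in the converse is to show that the discrete spectrum survives this approximation.

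Section II reviews related work. Section III gives two outer bounds, and Section IV gives the coding schemes. Section V proves the necessity statements and gives an example. Section VI concludes. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and conditional divergences are averaged over the conditioning variables.

## II. Related Work on Coding with Known Interference and Memory

The closest work is [1], which treats one block with a prescribed jointly Gaussian source and interference. Wilson *et al.* [3] and Kochman and Zamir [4] give optimal hybrid schemes for independent interference. These results cannot be applied to (1) one round at a time. The joint law of $V_t$ and $S_t$ is produced by the code, and it need be neither Gaussian nor memoryless.

When the decoder keeps all past outputs, the problem is the tracking of a Gauss–Markov source over a Gaussian channel with feedback. The bound (4) and its achievability in that setting are known [5], [6], and the entropy-power recursion of Section III-A is standard; see, e.g., [7]. Chen and Gündüz [8] use a controlled linear plant as a channel, with a receiver that observes the trajectory. Our receiver observes a single state.

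Write-efficient memories [9] also have a writer who knows the old contents and a reader who does not, but they store independent messages. Malleable coding [10] treats correlated versions, with lossless reconstruction and an edit-distance cost. Hartich *et al.* [11] and Matsumoto and Sagawa [12] study when the present state of a given sensor is as informative as its trajectory. We ask a similar question after optimizing over all codes under a power constraint.

Our wideband schemes contain the linear feedback loop of Elias, and of Schalkwijk and Kailath [13]. In the converse, we borrow from Montanari [14] the device of adding a weak side observation to stabilize a posterior. The passage from positive definiteness to a power series follows ideas of Schoenberg [15] and Bernstein (see [16]).

## III. Outer Bounds

Both bounds allow read-back. Each noise sample is independent of the source, the earlier outputs and the current input. Hence $\mathbb E|Y_t-aY_{t-1}|^2=nP_t+mN$, and the chain rule gives
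$$h(Y_t\mid V_t,Y^{t-1})\ge h(Z_t). \tag{5}$$

### A. Outer Bound 1

We derive (4) while keeping a slack term that is needed in Section V. Let $N_0=P+N$ in the matched case and $N_0=N$ in the wideband case. Define
$$\Delta_t=\frac{e^{2h(V_t|Y^t)/n}}{2\pi e},\qquad \kappa_t=\frac1n\mathrm{KL}\big(P_{Y_t|Y^{t-1}}\,\|\,\mathcal N(aY_{t-1},N_0I)\big).$$
Then $\Delta_t\le\min(1,D_t)$ and $\Delta_0=1$. We have
$$\begin{aligned}
\frac n2\log\frac{\rho^2\Delta_{t-1}+1-\rho^2}{\Delta_t}
&\overset{(a)}\le I(V_t;Y_t\mid Y^{t-1})\\
&\overset{(b)}\le h(Y_t\mid Y^{t-1})-h(Z_t)\\
&\overset{(c)}=\frac m2\log\frac{N_0}N+\frac{nP_t+mN}{2N_0}-\frac m2-n\kappa_t\\
&=n\Big[\frac12\log\frac1\theta+\frac{P_t-P}{2N_0}-\kappa_t\Big].
\end{aligned}$$
Here (a) is the conditional entropy power inequality, (b) is (5), and (c) is the definition of $\kappa_t$.

Let $R(x)=\frac12\log(\rho^2+(1-\rho^2)/x)$, so that $R(D_{ob})=\frac12\log(1/\theta)$. Summing over $t$ and using $\Delta_T\le\Delta_0$, we find that every code satisfying (2) obeys
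$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big[R(\Delta_t)+\kappa_t\big]\le R(D_{ob})+\frac{\varepsilon}{2N_0}. \tag{6}$$
The function $R$ is decreasing, and $R''\ge(1-\rho^4)/2$ on $(0,1]$. Jensen's inequality now gives (4).

### B. Outer Bound 2

We show that $D^*\ge\mathcal D(a)$ in the matched case when $a\le\rho$.

We use the entropy form of the geometric Brascamp–Lieb inequality [17]. Suppose that unit vectors $u_i\in\mathbb R^2$ and weights $p_i\ge0$ satisfy $\sum_ip_iu_iu_i^{\mathsf T}=I_2$. Then, for random vectors $A_1,A_2\in\mathbb R^n$ with finite joint entropy and finite second moments,
$$h(A_1,A_2)\le\sum_ip_i\,h(u_{i1}A_1+u_{i2}A_2). \tag{7}$$
The case of general $n$ follows from $n=1$ by the chain rule.

*Reference process.* Consider the stationary scalar process
$$Y^\star_t=cY^\star_{t-1}+dV_t+Z_t,\qquad c=\theta a. \tag{8}$$
Appendix A gives a $d$ for which $\mathbb E(Y^\star_t-aY^\star_{t-1})^2=P+N$ and $\mathrm{var}(V_t|Y_t^\star)=\mathcal D(a)$. Put
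$$\sigma^2=\mathbb E(Y_t^\star)^2,\qquad w=\mathrm{var}(Y^\star_{t-1}|V_t),\qquad Q=\mathbb E(Y^\star_{t-1}-\rho Y^\star_t)^2 .$$
Stationarity gives $\mathbb E[V_tY^\star_{t-1}]=\rho\,\mathbb E[V_tY^\star_t]$. Thus $Y^\star_{t-1}-\rho Y^\star_t$ is independent of $V_t$, and $Q$ is also its conditional variance.

*Choice of weights.* Given $V_t$, the inverse covariance of $(Y^\star_{t-1},Y^\star_t)$ has the quadratic form
$$\frac{y^2}w+\frac{(y'-cy)^2}N=\lambda_1y^2+\lambda_2y'^2+\lambda_3(y-\rho y')^2,$$
where $\lambda_2=(1-c\rho)/N>0$ and $\lambda_3=a/(\rho(P+N))$. Let $p_i$ be $\lambda_i$ times the conditional variance of the $i$th linear form. After whitening, this identity reads $\sum_ip_iu_iu_i^{\mathsf T}=I_2$, with pairwise nonparallel unit vectors $u_i$.

We also have the algebraic identity
$$|y'-ay|^2=\frac a\rho|y-\rho y'|^2+(1-a\rho)\Big(|y'|^2-\frac a\rho|y|^2\Big). \tag{9}$$
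Taking its expectation under (8) gives
$$p_3=\frac{(a/\rho)Q}{P+N},\qquad 1-p_3=\frac{(1-a\rho)(1-a/\rho)\sigma^2}{P+N}. \tag{10}$$
Since $a\le\rho$, we have $0<p_3\le1$. Hence $p_1u_1u_1^{\mathsf T}+p_2u_2u_2^{\mathsf T}$ is positive semidefinite. Testing it on a vector orthogonal to $u_2$ gives $p_1\ge0$. All the weights therefore lie in $[0,1]$, their sum is $2$, and $p_2>0$.

*Comparison with an arbitrary code.* Let $H_t$, $I_t$ and $I_t^-$ denote
$$\tfrac1nh(Y_t),\qquad \tfrac1nI(V_t;Y_t),\qquad \tfrac1nI(V_t;Y_{t-1}),$$
each minus its value for the reference process. Let $\sigma_t^2=\mathbb E|Y_t|^2/n$ and $Q_t=\mathbb E|Y_{t-1}-\rho Y_t|^2/n$.

For $t\ge2$, apply the reference whitening map to $(Y_{t-1},Y_t)$ and use (7) conditionally on $V_t$. The reference process satisfies (7) with equality. Subtracting that equality, and using (5) and the Gaussian maximum entropy bound, we get
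$$H_{t-1}-I_t^-\le p_1(H_{t-1}-I_t^-)+p_2(H_t-I_t)+\frac{p_3}2\Big(\frac{Q_t}Q-1\Big). \tag{11}$$

The conditional entropy power inequality gives
$$\tfrac1nI(V_t;Y_{t-1})\le f\big(\tfrac1nI(V_{t-1};Y_{t-1})\big),\qquad f(x)=-\tfrac12\log(1-\rho^2+\rho^2e^{-2x}),$$
again with equality for the reference process. The function $f$ is concave, and its slope $\beta$ at the reference value lies in $(0,1)$. Hence $I_t^-\le\beta I_{t-1}$.

Substitute this in (11) and average over $2\le t\le T$, writing bars for averages. Since $a<1$, we have $\sigma_T^2=O(T)$. By (5), the boundary terms $H_T$ and $I_T$ are then $O(\log T)$. Therefore
$$\begin{aligned}
\big[p_2-(1-p_1)\beta\big]\bar I
&\le(1-p_3)\bar H+\frac{p_3}2\Big(\frac{\bar Q}Q-1\Big)+o(1)\\
&\overset{(a)}\le\frac{(1-a\rho)(1-a/\rho)\overline{\sigma^2}+(a/\rho)\bar Q}{2(P+N)}-\frac12+o(1)\\
&\overset{(b)}\le\frac{\varepsilon}{2(P+N)}+o(1).
\end{aligned}$$
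Step (a) uses $H_t\le\frac12(\sigma_t^2/\sigma^2-1)$ and (10). Step (b) follows by summing (9) over $t$ and using $Y_0=0$ and (2).

Since $1-p_1\le p_2$, the coefficient of $\bar I$ is at least $p_2(1-\beta)>0$. Hence $\limsup\bar I\le O(\varepsilon)$. The rate-distortion bound gives $D_t\ge\mathcal D(a)e^{-2I_t}$. Applying Jensen's inequality and letting $\varepsilon\to0$ proves $D^*\ge\mathcal D(a)$.

## IV. Proposed Schemes

All three schemes have $n=1$.

### A. Linear Scheme

In the matched case, the encoder sends
$$X_t=dV_t-(1-\theta)S_t. \tag{12}$$
The output follows the stable recursion (8). By Appendix A, the power tends to $P$ and a linear decoder has limiting distortion $\mathcal D(a)$. Together with Section III-B, this proves Theorem 1(i) and the sufficiency in Theorem 1(ii).

**Remark 3.** The factor $1-\theta=P/(P+N)$ is Costa's coefficient. Thus the optimal encoder for $a\le\rho$ sets the dirty paper auxiliary $X+(1-\theta)S$ equal to a multiple of the source. No digital layer is needed.

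### B. Product Scheme

We now achieve $\mathcal D(a^k)$ in the wideband case for $a<1$. We first describe a scalar feedback loop with memory, and then store its state in the channel.

*Scalar loop.* Fix $\mu\in(0,1)$. Consider the linear scheme for a channel with retention $\mu$, power $1-\theta$ and noise variance $\theta$:
$$M_t=\mu M_{t-1}+\tilde X_t+\zeta_t,\qquad \tilde X_t=dV_t-(1-\theta)\mu M_{t-1},\qquad M_0=0. \tag{13}$$
When $\mathrm{var}\,\zeta_t=\theta$, a fixed multiple of $M_t$ has limiting distortion $\mathcal D(\mu)$, and $\mathbb E\tilde X_t^2\to1-\theta$.

We realize one step of (13) using $J$ slots, with inputs $x_j$ and independent noises $z_j\sim\mathcal N(0,N)$. Take gains $h_j>0$ with $N\sum_jh_j^2=1$. Put $w_0=1/(1-\theta)$ and $w_j=w_{j-1}-Nh_j^2$, so that $w_J=\theta w_0$. In each round, set
$$r_0=\frac{\tilde X_t}{1-\theta},\qquad x_j=\frac{Nh_j}{w_{j-1}}r_{j-1},\qquad r_j=r_{j-1}-h_j(x_j+z_j).$$
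Then $r_j/w_j=r_{j-1}/w_{j-1}-h_jz_j/w_j$. It follows that
$$M_t=\mu M_{t-1}+\sum_{j=1}^Jh_j(x_j+z_j) \tag{14}$$
is the recursion (13) with $\zeta_t=w_J\sum_jh_jz_j/w_j$.

Let $\max_jh_j\to0$. By Riemann summation, $\mathrm{var}\,\zeta_t\to w_J^2(1/w_J-1/w_0)=\theta$. The steady-state second moments of (13) are continuous in this variance. Hence the distortion tends to $\mathcal D(\mu)$ and $\mathbb Er_0^2\to w_0$. Also $\mathbb E(r_j/w_j)^2-1/w_j\to0$ uniformly in $j$, so the energy per round satisfies
$$\sum_j\mathbb Ex_j^2=N\sum_j(w_{j-1}-w_j)\,\mathbb E\Big(\frac{r_{j-1}}{w_{j-1}}\Big)^2\longrightarrow N\log\frac1\theta=P .$$
It remains to make $M_t$ approximately a function of $Y_t$ alone.

*Decoding.* Take $\mu=a^k$, let $k$ divide $J$, and put $m=JL$. Split the coordinates into $J$ consecutive groups of size $L$. Label the groups in lexicographic order by $j=(b,i)$, with $1\le b\le J/k$ and $1\le i\le k$. Define
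$$G(y)=\frac C{\sqrt L}\sum_{b=1}^{J/k}\sum_{l=1}^L\prod_{i=1}^ky_{b,i,l}.$$
The decoder uses $G(Y_t)$ in place of $M_t$. By homogeneity, $G(S_t)=a^kG(Y_{t-1})$. Choose
$$h_{(b,i)}=C\Big(\frac N{1-a^2}\Big)^{(k-1)/2}a^{k-i},$$
with $C$ determined by $N\sum_jh_j^2=1$. Then $\max_jh_j\to0$ as $J\to\infty$.

*Encoding.* The encoder writes the groups in order. During round $t$, the *current contents* are $Y_t$ on the groups already written and $S_t$ on the others. Read-back makes them known to the encoder.

The function $G$ is affine in group $j$. Let $\Gamma_{t,j}\in\mathbb R^L$ be its gradient in that group, evaluated at the contents just before slot $j$. The encoder sends $x_j\nu$, where $\nu=\Gamma_{t,j}/|\Gamma_{t,j}|$, or a fixed unit vector if the gradient is zero. It then reads back the component $z_j$ of the noise along $\nu$.

Each direction is determined by the source and the earlier noise. The $z_j$ of all rounds are therefore i.i.d. $\mathcal N(0,N)$ and independent of the source. In particular, the law of the scalar loop and the transmitted energy do not depend on $L$.

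*Error analysis.* Slot $j$ increases $G$ by exactly $|\Gamma_{t,j}|(x_j+z_j)$. Subtracting (14) gives
$$G(Y_t)-M_t=a^k\big(G(Y_{t-1})-M_{t-1}\big)+\sum_j\big(|\Gamma_{t,j}|-h_j\big)(x_j+z_j).$$
By Hölder's inequality and $a^k<1$, it suffices to prove, for fixed $J$, that
$$\lim_{L\to\infty}\limsup_{t\to\infty}\big\||\Gamma_{t,j}|-h_j\big\|_{L^4}=0. \tag{15}$$

For $k=1$, we have $|\Gamma_{t,j}|=h_j$. For $k\ge2$, write the contents as $y^\circ+\delta$, where $y^\circ$ is the response of (1) to the noise alone. Then $|\delta|\le\sum_{\tau\ge0}a^\tau|X_{t-\tau}|$, so every moment of $|\delta|$ is bounded uniformly in $t$ and $L$. If $\Gamma^\circ$ is the gradient at $y^\circ$, telescoping the products gives
$$|\Gamma_{t,j}-\Gamma^\circ|\le\frac{C(k-1)}{\sqrt L}\,|\delta|\,\big(\|y^\circ\|_\infty+|\delta|\big)^{k-2}.$$
The entries of $y^\circ$ are independent Gaussians of bounded variance, so each $L^p$ norm of $\|y^\circ\|_\infty$ is $O(\sqrt{\log L})$. The right side therefore tends to zero in $L^4$, uniformly in $t$.

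As $t\to\infty$, the entries of $y^\circ$ have variance tending to $N/(1-a^2)$ on written groups and to $a^2N/(1-a^2)$ on the others. Thus $|\Gamma^\circ|^2$ is an average of $L$ i.i.d. variables with bounded variance and mean tending to $h_j^2$. Since $(|\Gamma^\circ|-h_j)^4\le(|\Gamma^\circ|^2-h_j^2)^2$, (15) follows.

Choosing $J$ large and then $L$ large proves $D^*\le\mathcal D(a^k)$.

### C. Phase Scheme

For $a=1$ we run the scalar loop with $\mu=\rho$, and let the noise supply the decay. Again use $J$ groups of $L$ coordinates. Put
$$\omega^2=\frac{2\log(1/\rho)}{NJ},\qquad \eta=e^{-\omega^2N/2}=\rho^{1/J},$$
$$\phi_l=\omega\sum_{j=1}^Jy_{j,l},\qquad F(y)=\sqrt{\frac2L}\sum_{l=1}^L\cos\phi_l .$$
Take $h_j=C\omega\eta^{J-j}$ with $N\sum_jh_j^2=1$. The constant $C$ stays bounded as $J\to\infty$. The decoder uses $CF(Y_t)$ in place of $M_t$. In slot $j$ the encoder sends $x_j\nu$, where $\nu$ is the unit vector along $-(\sin\phi_l)_l$. The zero vector and $z_j$ are handled as before.

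Let $Z\in\mathbb R^L$ be the noise in this slot. Taylor's theorem gives
$$\cos\big(\phi_l+\omega(x_j\nu_l+Z_l)\big)=\eta\cos\phi_l-\omega(x_j\nu_l+Z_l)\sin\phi_l+E_l+E_l'.$$
Here $E_l=\cos(\phi_l+\omega Z_l)-\eta\cos\phi_l+\omega Z_l\sin\phi_l$, and
$$|E_l|\le\tfrac12\omega^2(Z_l^2+N),\qquad |E'_l|\le\omega^2|x_j\nu_l|\,(|Z_l|+|x_j\nu_l|).$$
Given the source and the earlier noise, the $E_l$ are independent and centered. Summing over $l$, the slot changes $F$ to
$$\eta F+\omega\sqrt{1-F_2}\,(x_j+z_j)+E+E',\qquad F_2=\frac1L\sum_l\cos2\phi_l .$$

The terms $E$ of successive slots are martingale differences with $L^2$ norm $O(\omega^2)$. Since $\|x_j\|_{L^4}=O(\omega)$, the terms $E'$ have $L^2$ norm $O(\omega^3)$. Over one round, these errors total $O(\omega^2\sqrt J+\omega^3J)=O(J^{-1/2})$, uniformly in $t$ and $L$.

For fixed $J$, each slot changes $F_2$ to $\eta^4F_2$ plus an error of $L^2$ norm $O(L^{-1/2})$. Indeed, the input moves $F_2$ by at most $2\omega|x_j|/\sqrt L$, and the noise contributes an average of $L$ bounded, conditionally independent, centered terms. Hence $\limsup_t\|F_2\|_{L^2}\to0$ as $L\to\infty$. Since $|\sqrt{1-F_2}-1|\le|F_2|\le1$, the square root tends to $1$ in $L^4$.

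Iterating over the $J$ slots shows that $CF(Y_t)$ satisfies (14) with $\mu=\eta^J=\rho$, up to an error. Its limiting $L^2$ norm is arbitrarily small when $J$ and then $L$ are large. Since $\rho<1$, the same holds for $CF(Y_t)-M_t$. This achieves $\mathcal D(\rho)=D_{ob}$ and completes the achievability part of Theorem 2.

## V. Necessary Conditions for Meeting Outer Bound 1

Assume that $a<1$ and $D^*=D_{ob}$, and write $D=D_{ob}$. Rescale the channel so that $N_0=1-a^2$, which leaves $\theta$ unchanged. Let $\gamma=\mathcal N(0,I_m)$.

Take a sequence of codes, indexed by $\ell$, satisfying (2) with $\varepsilon\to0$. The notation $o(n)$ refers to $\ell\to\infty$; we do not assume that $n$ grows or that $m/n$ is bounded. Limits in $\ell$ are taken along a fixed free ultrafilter, so all bounded sequences converge. We write $\mathrm{mmse}(V|O)=\mathbb E|V-\mathbb E[V|O]|^2$.

### A. Consequences of Tightness

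**Lemma 4.** *In each code one can choose a round $t\ge4$ so that $\Delta_{t-\tau}\to D$ and $D_{t-\tau}\to D$ for $\tau=0,1,2,3$, and*
$$\mathrm{KL}(P_{Y_t}\|\gamma)=o(n), \tag{16}$$
$$\mathrm{KL}\big(P_{Y_{t-\tau}|V_t,Y_t}\,\|\,\mathcal N(a^\tau Y_t,(1-a^{2\tau})I)\big)=o(n),\qquad\tau=1,2,3. \tag{17}$$

*Proof.* Strong convexity gives $R(x)\ge R(D)-r_1(x-D)+r_2(x-D)^2$ on $(0,1]$, with $r_1,r_2>0$. By (2) and (6), the upper time average of
$$r_2(\Delta_t-D)^2+r_1(D_t-\Delta_t)+\kappa_t$$
is $O(\varepsilon)$. All three terms are nonnegative.

Let $\chi_t=\mathrm{KL}(P_{Y_t}\|\gamma)/n$, which is finite by (5). Let $\gamma_a$ be the law of two standard Gaussian vectors with correlation $a$. Nelson's inequality [18] states that $\int f(y)g(y')\,d\gamma_a\le\|f\|_{L^{1+a}(\gamma)}\|g\|_{L^{1+a}(\gamma)}$. Take $f$ and $g$ to be the densities of $Y_{t-1}$ and $Y_t$ with respect to $\gamma$, raised to the power $1/(1+a)$. The variational formula for relative entropy gives the first inequality in
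$$\frac{\chi_{t-1}+\chi_t}{1+a}\le\frac1n\mathrm{KL}(P_{Y_{t-1},Y_t}\|\gamma_a)\le\chi_{t-1}+\kappa_t .$$
The second follows from the chain rule and convexity.

Thus $\chi_t\le a\chi_{t-1}+(1+a)\kappa_t$ for $t\ge2$, so $\chi_t$ also has upper time average $O(\varepsilon)$. We can therefore choose four consecutive rounds in which all these quantities are $O(\varepsilon)$. This proves everything except (17).

The left side of (17) equals
$$I(V_t;Y_{t-\tau}\mid Y_t)+\mathrm{KL}\big(P_{Y_{t-\tau}|Y_t}\,\|\,\mathcal N(a^\tau Y_t,(1-a^{2\tau})I)\big).$$
The first term is at most $h(V_t|Y_t)-h(V_t|Y^t)\le\frac n2\log(D_t/\Delta_t)$. By the symmetry of $\gamma_{a^\tau}$, the chain rule and data processing, the second is at most
$$\mathrm{KL}(P_{Y_{t-\tau},Y_t}\|\gamma_{a^\tau})\le n(\chi_{t-\tau}+\kappa_{t-\tau+1}+\dots+\kappa_t).$$
Both bounds are $o(n)$. ∎

### B. The Integer-Power Condition

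Write $V=V_t$ and $Y=Y_t$. Let $U_s=\sqrt s\,V+W$, where $W$ is a fresh standard Gaussian vector. Write $\operatorname{Lim}$ for $\lim_{s\downarrow0}\lim_\ell$. For a sequence of observations $O$, define the explained variance
$$\Phi(O)=1-\operatorname{Lim}\tfrac1n\mathrm{mmse}(V\mid O,U_s).$$
The limit in $s$ exists by monotonicity.

Let $\tilde B$ be an independent standard Brownian bridge in $\mathbb R^m$. Put
$$B_q=qY+\tilde B_q,\qquad \xi(q)=\Phi(B_q),\qquad 0\le q\le1 .$$
For $q>0$, $B_q/q$ is $Y$ plus white Gaussian noise of variance $1/q-1$. For $A\subseteq\{1,\dots,K\}$, put
$$B(A)=\sum_{i\in A}\big(B_{i/K}-B_{(i-1)/K}\big),\qquad \hat V_A=\mathbb E[V\mid B(A),U_s].$$

**Lemma 5.** *Under (16), for all $K$ and all $A,A'\subseteq\{1,\dots,K\}$,*
$$\operatorname{Lim}\tfrac1n\mathbb E\langle\hat V_A,\hat V_{A'}\rangle=\xi(|A\cap A'|/K). \tag{18}$$
*Moreover, $\xi(q)=\sum_{k\ge0}c_kq^k$ on $(0,1)$, with $c_k\ge0$.*

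**Lemma 6.** *Suppose that $\mathrm{KL}\big(P_{Y'|V,Y}\|\mathcal N(\sqrt q\,Y,(1-q)I)\big)=o(n)$. Then $\xi(q_-)\le\Phi(Y')\le\xi(q_+)$ whenever $0<q_-<q<q_+<1$.*

The proofs are in Appendix B. Since $\xi$ is continuous on $(0,1)$, (17) gives $\Phi(Y_{t-\tau})=\xi(a^{2\tau})$ for $\tau=1,2,3$.

We can also compute $\Phi(Y_{t-\tau})$ directly, for $\tau=0,\dots,3$. The estimator $\rho^\tau g_{t-\tau}(Y_{t-\tau})$ gives an upper bound on the error. The conditional entropy power inequality and $I(V;U_s|Y_{t-\tau})\le ns/2$ give a lower bound. Together,
$$e^{-s}\big[1-\rho^{2\tau}(1-\Delta_{t-\tau})\big]\le\tfrac1n\mathrm{mmse}(V\mid Y_{t-\tau},U_s)\le1-\rho^{2\tau}(1-D_{t-\tau}).$$
By Lemma 4, and since $B_1=Y$,
$$\xi(a^{2\tau})=\rho^{2\tau}(1-D),\qquad\tau=0,1,2,3. \tag{19}$$
In particular,
$$\Big(\sum_kc_ka^{4k}\Big)^2=\Big(\sum_kc_ka^{2k}\Big)\Big(\sum_kc_ka^{6k}\Big)>0 .$$
This is the equality case of the Cauchy–Schwarz inequality, so exactly one $c_k$ is nonzero. From (19),
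$$\rho=a^k,\qquad \xi(q)=(1-D)q^k\quad(0<q\le1), \tag{20}$$
and $k\ge1$ because $\rho<1$. This completes the proof of Theorem 2.

### C. The Matched Case Without Read-Back

Equation (20) also holds in the matched case, where our scaling gives $N=\theta(1-a^2)$. We show that $k=1$ if there is no read-back. To do so, we calculate how much of the estimate survives averaging over the channel noise.

Fix a rational $q\in(0,1)$ and let $\delta=1/q-1$. The estimate $\hat V=\mathbb E[V|B_q,U_s]$ is a function of $U_s$ and
$$B_q/q=X_t+S_t+\tilde Z,\qquad \tilde Z=Z_t+\tilde B_q/q\sim\mathcal N(0,(N+\delta)I).$$
Without read-back, $\tilde Z$ is independent of $\mathcal F=(V,Y^{t-1},X_t,U_s)$. Let $\hat V^{(r)}$ be the same function with $\tilde Z$ replaced by a jointly Gaussian copy having correlation $r$ with $\tilde Z$, the pair being independent of $\mathcal F$. The Hermite expansion in $\tilde Z$, conditionally on $\mathcal F$, gives
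$$\tfrac1n\mathbb E\langle\hat V,\hat V^{(r)}\rangle=\sum_{j\ge0}\psi_jr^j,\qquad \psi_j\ge0,\qquad \sum_j\psi_j\le1,$$
with $\psi_0=\frac1n\mathbb E\big|\mathbb E[\hat V|\mathcal F]\big|^2$.

For rational $p\in[q^2,q)$, choose $K$ and sets with $|A|=|A'|=qK$ and $|A\cap A'|=pK$. The noises in $B(A)/q$ and $B(A')/q$ have covariance $(N+p/q^2-1)I$. Thus $(\hat V_A,\hat V_{A'})$ has the law of $(\hat V,\hat V^{(r)})$, where
$$p=q^2\big(1-N+r(N+\delta)\big).$$

Take the limit in $\ell$, and then let $s\downarrow0$ along a sequence on which every $\psi_j$ converges. By (18) and (20), the limiting power series equals
$$(1-D)q^{2k}\big(1-N+r(N+\delta)\big)^k$$
on a dense subset of $[N/(N+\delta),1)$. The two therefore have the same constant term:
$$\psi_0\to(1-D)q^{2k}(1-N)^k. \tag{21}$$

We next bound $\psi_0$ from below. Let $\bar V_t=\mathbb E[V_t|Y^t]$ and
$$\Theta=(1-\theta)V+\theta\rho\bar V_{t-1},$$
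which is a function of $\mathcal F$. By Lemma 4, $\mathbb E|\bar V_t|^2/n$ and $\mathbb E|\bar V_{t-1}|^2/n$ tend to $1-D$. We also have
$$\mathbb E\langle\bar V_t,V\rangle=\mathbb E|\bar V_t|^2,\qquad \mathbb E\langle\bar V_t,\bar V_{t-1}\rangle=\mathbb E\langle V,\bar V_{t-1}\rangle=\rho\,\mathbb E|\bar V_{t-1}|^2 .$$
Using $1-\theta=(1-D)(1-\theta\rho^2)$, we obtain
$$\lim_\ell\tfrac1n\mathbb E\langle\bar V_t,\Theta\rangle=\lim_\ell\tfrac1n\mathbb E|\Theta|^2=(1-D)(1-\theta+\theta\rho^2). \tag{22}$$

The estimates $\bar V_t$, $\mathbb E[V|Y]$ and $\mathbb E[V|Y,U_s]$ all have limiting distortion $D$. By orthogonality, their normalized mean-square distances tend to zero. Since $\hat V$ is the conditional mean of the last one given $(B_q,U_s)$,
$$\operatorname{Lim}\tfrac1n\mathbb E|\bar V_t-\hat V|^2=\xi(1)-\xi(q)=(1-D)(1-q^k). \tag{23}$$

The Cauchy–Schwarz inequality gives $(\mathbb E\langle\hat V,\Theta\rangle)^2\le n\psi_0\,\mathbb E|\Theta|^2$. Substituting (21)–(23) and letting $q\uparrow1$ yields
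$$(1-\theta+\theta a^2)^k\ge1-\theta+\theta a^{2k}.$$
For $k\ge2$ this contradicts the strict convexity of $x^k$. Hence $k=1$, and Theorem 1(ii) is proved.

### D. Numerical Results

Take $\rho=0.64$ and $\theta=1/2$. This corresponds to $P/N=1$ in the matched case and $P/N=\log2$ in the wideband case. Then $D_{ob}\approx0.3712$, and the theorems give the following values or ranges for $D^*$.

| $a$ | Matched, no read-back | Wideband |
|---|---|---|
| $0.30$ | $\approx0.4157$ | $(D_{ob},\,0.4157]$ |
| $0.64$ | $D_{ob}$ | $D_{ob}$ |
| $0.72$ | $(D_{ob},\,0.3747]$ | $(D_{ob},\,0.3747]$ |
| $0.80$ | $(D_{ob},\,0.3858]$ | $D_{ob}$ |
| $1$ | $[D_{ob},\,0.4594]$ | $D_{ob}$ |

A channel that retains more can therefore be strictly worse. As $a$ increases to $1$, the wideband distortion returns to $D_{ob}$ at each point $a=\rho^{1/k}$ and exceeds it between these points.

## VI. Conclusions

We have studied correlated interference that is left behind by the transmitter's own earlier messages. With matched bandwidth and $a\le\rho$, a linear scheme is optimal among all codes. With unlimited bandwidth and read-back, the receiver loses nothing by not knowing the interference exactly when $a=1$ or $\rho=a^k$.

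We have not determined $D^*$ in the matched case for $a>\rho$, or in the wideband case when the bound is not met. The argument of Section V proves a positive gap but does not estimate its size. It also remains open whether a finite bandwidth ratio with read-back suffices when $\rho=a^k$ and $k\ge2$.

## Appendix A: Steady State of the Linear Scheme

For the stationary process (8), let $b=\mathbb E[V_tY^\star_t]=d/(1-c\rho)$. Then
$$w=\sigma^2-\rho^2b^2,\qquad \mathrm{var}(Y^\star_t|V_t)=\sigma^2-b^2=c^2w+N,$$
so $w=(N+(1-\rho^2)b^2)/(1-c^2)$. Given $V_t$, the input (12) has mean $b(1-a\rho)V_t$. Its power is therefore
$$b^2(1-a\rho)^2+(1-\theta)^2a^2w .$$
Since $(1-\theta)N=\theta P$, this equals $P$ when
$$b^2=\frac{P(1-\theta a^2)}\Lambda,\qquad \Lambda=(1-\theta^2a^2)(1-a\rho)^2+(1-\theta)^2a^2(1-\rho^2).$$
Choose $d>0$ accordingly. Substitution gives
$$c^2w+N=\frac N\Lambda\big[(1-\rho^2)(1-\theta a^2)+(\rho-a)^2\big].$$
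Finally, $1/\mathrm{var}(V_t|Y^\star_t)=1+b^2/(c^2w+N)$, which is (3) with $\mu=a$.

## Appendix B: Proofs of Lemmas 5 and 6

We use the identity $I(V;U_s|O)=\frac12\int_0^s\mathrm{mmse}(V|O,U_r)\,dr$ of [19]. For any observations $O,O'$, it gives
$$I(V;O'|O)\ge I(U_s;O'|O)=\frac12\int_0^s\big[\mathrm{mmse}(V|O,U_r)-\mathrm{mmse}(V|O,O',U_r)\big]dr .$$
The integrand is nonnegative, and both errors are nonincreasing in $r$. Hence, for $0\le r<s$,
$$\mathrm{mmse}(V\mid O,O',U_r)\ge\mathrm{mmse}(V\mid O,U_s)-\frac{2I(V;O'|O)}{s-r}. \tag{24}$$
Taking $r=s/2$ shows that
$$I(V;O'|O)=o(n)\quad\Longrightarrow\quad\Phi(O')\le\Phi(O). \tag{25}$$

*Proof of Lemma 5.* Let $x_i=B_{i/K}-B_{(i-1)/K}$ and $x_A=(x_i)_{i\in A}$. The differences $x_i-B(A)/|A|$, $i\in A$, are jointly independent of $(V,U_s,B(A))$. Hence $\hat V_A=\mathbb E[V|x_A,U_s]$. The same sufficiency shows that $\xi$ is nondecreasing. Also, $(V,B(A))$ has the law of $(V,B_{|A|/K})$.

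If $Y$ had law $\gamma$, the $x_i$ would be independent Gaussians. The divergence of their conditional law given $U_s$ from that product law is
$$\mathrm{KL}(P_Y\|\gamma)+I(Y;U_s)\le o(n)+ns/2 .$$
Put $A_0=A\cap A'$. The chain rule gives
$$I(x_A;x_{A'}\mid x_{A_0},U_s)\le o(n)+ns/2. \tag{26}$$

Draw $V'$ from the posterior of $V$ given $(x_A,U_s)$, conditionally independently of everything else. Then $(V',x_{A_0},U_s)$ has the law of $(V,x_{A_0},U_s)$. By data processing, (26) also bounds $I(V';x_{A'}|x_{A_0},U_s)$.

Apply (24) to $V'$, with $O=(x_{A_0},U_s)$, $O'=x_{A'}$, and additional observation strengths $0$ and $\sqrt s$. Strengths of independent Gaussian observations add, so
$$\begin{aligned}
\mathbb E\big|\mathbb E[\hat V_A|x_{A'},U_s]-\hat V_{A_0}\big|^2
&=\mathrm{mmse}(V'|x_{A_0},U_s)-\mathrm{mmse}(V'|x_{A'},U_s)\\
&\le\mathrm{mmse}(V|x_{A_0},U_s)-\mathrm{mmse}(V|x_{A_0},U_{s+\sqrt s})+n\sqrt s+o(n).
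\end{aligned}$$
After division by $n$, the right side vanishes under $\operatorname{Lim}$. Since $\hat V_{A'}$ is a function of $(x_{A'},U_s)$,
$$\operatorname{Lim}\tfrac1n\mathbb E\langle\hat V_A,\hat V_{A'}\rangle=\operatorname{Lim}\tfrac1n\mathbb E\langle\hat V_{A_0},\hat V_{A'}\rangle=\operatorname{Lim}\tfrac1n\mathbb E|\hat V_{A_0}|^2 .$$
This is (18).

For $0\le j\le K$, expanding the square and using (18) gives
$$0\le\operatorname{Lim}\frac1n\mathbb E\Big|\sum_{A\subseteq\{1,\dots,j\}}(-1)^{|A|}\hat V_A\Big|^2=\sum_{i=0}^j(-1)^{j-i}\binom ji\xi(i/K)=:\alpha_{K,j}.$$
The Bernstein polynomial of $\xi$ is
$$\sum_{i=0}^K\binom Ki\xi(i/K)q^i(1-q)^{K-i}=\sum_{j=0}^K\binom Kj\alpha_{K,j}\,q^j .$$
Its coefficients in powers of $q$ are nonnegative and sum to $\xi(1)\le1$. Along a subsequence of $K$, they converge to numbers $c_j\ge0$, and the polynomials converge to $\sum_jc_jq^j$ on $[0,1)$. By the law of large numbers, they also converge to $\xi$ at each of its continuity points. Since $\xi$ is monotone and the power series is continuous, the two agree on $(0,1)$. ∎

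*Proof of Lemma 6.* Divide $Y'$ by $\sqrt q$. Its conditional law given $(V,Y)$ is then within divergence $o(n)$ of $\mathcal N(Y,\delta I)$, where $\delta=1/q-1$. Put $\delta_1=1/q_+-1$ and $\delta_2=1/q_--1$, so that $0<\delta_1<\delta<\delta_2$.

Talagrand's inequality [20] states that any law $\pi$ can be coupled with $\mathcal N(y,\delta I)$ at mean-square distance at most $2\delta\,\mathrm{KL}(\pi\|\mathcal N(y,\delta I))$. We apply it conditionally on $(V,Y)$.

For the lower bound, couple $Y'$ with a vector $O$ of conditional law $\mathcal N(Y,\delta I)$ so that $\mathbb E|O-Y'|^2=o(n)$. Obtain $O_2$ by adding independent Gaussian noise of variance $\delta_2-\delta$ to $O$. Then
$$I(V;O_2\mid Y')\le\frac{\mathbb E|O-Y'|^2}{2(\delta_2-\delta)}=o(n).$$
By (25), $\xi(q_-)=\Phi(O_2)\le\Phi(Y')$.

For the upper bound, consider the Gaussian chain $Y\to Y''\to Y'$ with noise variances $\delta_1$ and $\delta'=\delta-\delta_1$. In the actual system, generate $Y''$ from $(Y,Y')$ using the conditional law of this chain. Given $(V,Y)$, the pair $(Y'',Y')$ is then within divergence $o(n)$ of the chain. By the chain rule,
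$$\mathrm{KL}\big(P_{Y''|V,Y}\|\mathcal N(Y,\delta_1I)\big)+\mathrm{KL}\big(P_{Y'|V,Y,Y''}\|\mathcal N(Y'',\delta'I)\big)=o(n).$$

Couple $Y''$ with a vector $O_1$ of conditional law $\mathcal N(Y,\delta_1I)$ so that $\mathbb E|O_1-Y''|^2=o(n)$. Take $O_1$ independent of $Y'$ given $(V,Y,Y'')$. For every law $\pi$,
$$\mathrm{KL}(\pi\|\mathcal N(y',\delta'I))\le2\,\mathrm{KL}(\pi\|\mathcal N(y,\delta'I))+\frac{|y-y'|^2}{\delta'} .$$
This follows by expanding the Gaussian exponent and using $|\mathrm{mean}(\pi)-y|^2\le2\delta'\,\mathrm{KL}(\pi\|\mathcal N(y,\delta'I))$. Consequently,
$$I(V;Y'\mid O_1)\le\mathrm{KL}\big(P_{Y'|V,Y,Y'',O_1}\,\|\,\mathcal N(O_1,\delta'I)\big)=o(n).$$
By (25), $\Phi(Y')\le\Phi(O_1)=\xi(q_+)$. ∎

## References

[1] Y.-C. Huang and K. R. Narayanan, "Joint source-channel coding with correlated interference," arXiv:1009.0304.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

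[3] M. P. Wilson, K. Narayanan, and G. Caire, "Joint source channel coding with side information using hybrid digital analog codes," arXiv:0802.3851.

[4] Y. Kochman and R. Zamir, "Joint Wyner-Ziv/dirty paper coding by modulo-lattice modulation," arXiv:0801.0815.

[5] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, 1989.

[6] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[7] A. Khina, V. Kostina, A. Khisti, and B. Hassibi, "Tracking and control of Gauss-Markov processes over packet-drop channels with acknowledgments," arXiv:1702.01779.

[8] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146; "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

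[9] R. Ahlswede and Z. Zhang, "Coding for write-efficient memory," *Inform. and Comput.*, 1989.

[10] L. R. Varshney, J. Kusuma, and V. K. Goyal, "Malleable coding: Compressed palimpsests," arXiv:0806.4722.

[11] D. Hartich, A. C. Barato, and U. Seifert, "Sensory capacity: An information theoretical measure of the performance of a sensor," arXiv:1509.02111.

[12] T. Matsumoto and T. Sagawa, "Role of sufficient statistics in stochastic thermodynamics and its implication to sensory adaptation," arXiv:1711.00264.

[13] P. Elias, "Channel capacity without coding," MIT RLE Quarterly Progress Report, 1956; J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, 1966.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, 1942.

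[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971, ch. VII.

[17] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[18] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
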